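\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Wa}{W^{\mathrm{act}}}
\newcommand{\Wl}{W^{\mathrm{lead}}}
\newcommand{\Fa}{F^{\mathrm{act}}}
\newcommand{\Fl}{F^{\mathrm{lead}}}

\title{The Energy Gap between Actuator Placement and Leader Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A set of nodes can control a linear network as actuators, which receive additive inputs, or as leaders, whose states are prescribed. Guo, Karaca, Summers and Kamgarpour showed that the same sets achieve structural controllability in both models. We determine how far this equivalence extends to their objective, the average control energy $\tr((W+\epsilon I)^{-1})$, where $W$ is the controllability Gramian. Fix the horizon $T$ and a bound on the norm of the system matrix, and select at most half of the nodes. We prove that the supremum of the ratio of actuator energy to leader energy, over networks of all sizes, is
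\[
\frac{4+o(1)}{T^2}\left(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\right)^2\qquad\text{as }\epsilon\to0,
\]
and that the reverse ratio is bounded. Undirected paths attain the constant. We then show that an optimal set for either model can be suboptimal for the other by a factor of the same order, and by no more. The upper bound rests on an inequality for polynomials of degree less than $d$: adding suitable higher derivatives to the first derivative reduces its $L^2(-1,1)$ operator norm from order $d^2$ to $(2+o(1))d$.
\end{abstract}

\section{Introduction}

The choice of the nodes through which a large network is controlled has been studied in two models. In actuator placement, an input is added to the differential equation of each selected node \cite{PZB,SCL,Tzoumas}. In leader selection, the states of the selected nodes are themselves the inputs, and only the other nodes have to be steered \cite{Rahmani,Clark}. Algorithms and guarantees have been developed for each model, so it is useful to know what carries over from one to the other.

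The authors of \cite{Guo19} answered this question for the constraints. They proved that a set achieves structural controllability as an actuator set if and only if it does so as a leader set. This allowed them to import the matroid structure found in \cite{Clark} and to analyze the greedy algorithm for the average control energy; see also the journal version \cite{Guo21}, which treats strongly connected networks. Further greedy guarantees, and limits on them, are given in \cite{Gatmiry,Karaca,WF}. The equivalence itself, however, is a statement about ranks. It does not say whether a set of low energy in one model has low energy in the other. Energies can be exponentially large in the number of nodes \cite{PZB,Olshevsky}, so there is room for a very large discrepancy.

Passing from leaders to actuators essentially places an integrator in front of each input. For a fixed system and $T\to0$, the effect of doing so can be read from the asymptotics in \cite{Seidman}. The work in \cite{EZ} constructs controls with additional derivatives, with constants that depend on the system through its observability inequality. We know of no earlier comparison of the two energies whose loss is subpolynomial in the energy and uniform in the network size. Our first aim is to find the best comparison that is uniform in the network size. Even a large gap between two objectives need not affect their minimizers, so our second aim is to find what is lost by optimizing in the wrong model.

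We obtain four results. The last three concern a fixed horizon $T$, system matrices of bounded norm, and sets containing at most half of the nodes. Write $\ell(E)=\ln E/\ln\ln E$. First, we prove a Markov-type inequality whose constant is linear in the degree and asymptotically optimal, see Theorem~\ref{thm:markov}. Second, we show that the leader energy is at most a constant times the actuator energy, and that the actuator energy is at most $(4+o(1))\ell(E)^2/T^2$ times the leader energy, see Theorem~\ref{thm:main}. Here $E\to\infty$ may be either the inverse regularization parameter or the leader energy itself, so the unregularized metric is covered too. Third, we show that undirected paths attain the constant $4$, see Theorem~\ref{thm:path}. Finally, we construct weighted paths on which every optimal set of three nodes for one model loses a factor of order $\ell(1/\epsilon)^2$ in the other, see Theorem~\ref{thm:placement}.

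Section~\ref{sec:form} defines the two problems. Section~\ref{sec:structure} relates their Gramians to differentiation and proves the polynomial inequality. Section~\ref{sec:guarantee} derives the comparison, and Section~\ref{sec:examples} gives the matching examples. The Appendix discusses individual target states and long horizons.

\section{Problem Formulation}\label{sec:form}

\subsection{System Models}

Let $V=\{v_1,\dots,v_n\}$ be the nodes of a network with system matrix $A\in\R^{n\times n}$. For a nonempty proper subset $S$ of $V$, put $N=V\setminus S$ and $m=|N|$. Subscripts $S$ and $N$ denote blocks of vectors and matrices. With $B(S)$ the diagonal indicator matrix of $S$, the actuator model and the leader model are, respectively,
\[
\dot x=Ax+B(S)u\qquad\text{and}\qquad \dot x_N=A_{NN}x_N+A_{NS}x_S .
\]
The input of the second system is $x_S$. Their Gramians over the horizon $T$ are
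\[
\Wa(S)=\int_0^Te^{At}B(S)e^{A^\top t}\,dt,\qquad
\Wl(S)=\int_0^Te^{A_{NN}t}A_{NS}A_{NS}^\top e^{A_{NN}^\top t}\,dt .
\]

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $L^2$ norm of a function. Eigenvalues of symmetric matrices are ordered as $\lambda_1\le\lambda_2\le\cdots$. Throughout, $L,T>0$ are fixed and
\[
\|A\|\le L .
\]
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$ and $T$. In particular, they do not depend on $n$.

\subsection{Problem Statement}

For a controllable system with Gramian $W$, the least input energy needed to reach $x$ from the origin is $x^\top W^{-1}x$. Following \cite{Guo19}, we use the metrics
\[
\Fa_\epsilon(S)=\tr\big((\Wa(S)+\epsilon I)^{-1}\big),\qquad
\Fl_\epsilon(S)=\tr\big((\Wl(S)+\epsilon I)^{-1}\big),
\]
where $\epsilon\in[0,1]$ and a singular matrix gives the value $\infty$. Every eigenvalue of a Gramian is at least $1/F_0$. Hence, in either model and for $\epsilon>0$,
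\begin{equation}\label{eq:reg}
\frac{1}{1/F_0+\epsilon}\le F_\epsilon\le F_0 .
\end{equation}

A set $S$ is \emph{capable} if some pair with the same zero pattern as $(A,B(S))$ is controllable. The proof of \cite[Theorem~1]{Guo19} shows that using $(A_{NN},A_{NS})$ in this definition gives the same sets. Let $\mathcal C_K$ be the family of capable sets of size $K$. The two placement problems are
\begin{equation}\label{eq:problems}
\min_{S\in\mathcal C_K}\Fa_\epsilon(S)\qquad\text{and}\qquad\min_{S\in\mathcal C_K}\Fl_\epsilon(S).
\end{equation}
We ask how much their objectives can differ, and how well a solution of one serves the other. The answers involve $\ell(E)=\ln E/\ln\ln E$, which is increasing for $E\ge e^e$.

\section{Characterization of the Gap}\label{sec:structure}

We show that \textit{a)} the two Gramians differ essentially by one time derivative, and \textit{b)} a suitable filter greatly reduces the cost of this derivative.

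\subsection{Properties of the Gramians}

For $x\in\R^n$ and $t\in[0,T]$, define
\[
y_x(t)=(e^{A^\top t}x)_S,\qquad z_x(t)=A_{NS}^\top e^{A_{NN}^\top t}x_N .
\]
Then $x^\top\Wa x=\|y_x\|^2$ and $x_N^\top\Wl x_N=\|z_x\|^2$. Let $\mu\le L$ be the largest eigenvalue of $(A+A^\top)/2$, and put
\[
\Gamma=\int_0^Te^{\mu t}\,dt\le Te^{LT},\qquad b=L+L^2\Gamma .
\]
Both $\|e^{At}\|$ and $\|e^{A_{NN}t}\|$ are at most $e^{\mu t}$. In particular, $\|\Wl\|\le C$.

\begin{lemma}\label{lem:outputs}
For every $x\in\R^n$,
\[
\|z_x\|\le\|y_x'\|+b\|y_x\|\qquad\text{and}\qquad |x_S|^2\le T^{-1}\|y_x\|^2+2\|y_x\|\|y_x'\| .
\]
If $x_S=0$, then also $\|y_x\|\le\Gamma\|z_x\|$.
\end{lemma}

\begin{proof}
Solve the $N$ block of the equation $\dot\xi=A^\top\xi$, $\xi(0)=x$, by variation of constants and substitute the result into the $S$ block. This gives
\begin{equation}\label{eq:volterra}
y_x'(t)=z_x(t)+A_{SS}^\top y_x(t)+\int_0^tA_{NS}^\top e^{A_{NN}^\top(t-t')}A_{SN}^\top y_x(t')\,dt' .
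\end{equation}
The first bound follows from Young's convolution inequality. For the second, use $x_S=y_x(0)$ and average the inequality $|y_x(0)|^2\le|y_x(t)|^2+2\|y_x\|\|y_x'\|$ over $t$.

Now let $x_S=0$, and list the $N$ block first. The function $\bar\xi(t)=(e^{A_{NN}^\top t}x_N,0)$ satisfies $\dot{\bar\xi}=A^\top\bar\xi-(0,z_x)$ and $\bar\xi(0)=x$. Hence
\[
e^{A^\top t}x-\bar\xi(t)=\int_0^te^{A^\top(t-t')}(0,z_x(t'))\,dt' .
\]
The $S$ block of the left side is $y_x(t)$, and Young's inequality gives the last bound.
\end{proof}

\subsection{A Filtered Markov Inequality}

In this subsection, norms of functions are taken in $L^2(-1,1)$. Let $\mathcal P_d$ be the space of real polynomials of degree less than $d$, and let $D$ denote differentiation. The norm of $D$ on $\mathcal P_d$ is of order $d^2$ \cite{HST}. Using this norm in Lemma~\ref{lem:outputs} would lead to the fourth power of $\ell$. To obtain the square, we replace $D$ by a function of $D$.

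For $R>0$, let
\[
r(s)=\sqrt{R^2+s^2},\qquad \psi(s)=\frac{s}{R+r(s)},
\]
with the principal square root. Both functions are analytic outside the slits $\{\ii\xi:\xi\in\R,\ |\xi|\ge R\}$. Since $\psi^2=(r-R)/(r+R)$ and $\re r\ge0$, we have
\begin{equation}\label{eq:psi}
|\psi|\le1,\qquad s(1-\psi^2)=2R\psi,\qquad 1+\psi^2=\frac{2r}{R+r}.
\end{equation}
The operator $\psi(D)$ is defined on $\mathcal P_d$ by the Taylor series of $\psi$ at zero, in which only finitely many terms act. Thus $2R\psi(D)=D-D^3/(4R^2)+\cdots$.

\begin{theorem}\label{thm:markov}
Let $d\ge1$ be an integer and let $R>d$. Define $\kappa,\rho>0$ by
\begin{equation}\label{eq:rho}
\kappa^2=1-d^2/R^2,\qquad \rho^2=1+R^{-1/2}\kappa^{-7/2}.
\end{equation}
Then $\|\psi(D)p\|\le\rho\|p\|$ for every $p\in\mathcal P_d$.
\end{theorem}

The proof expresses $\psi(D)p$ through the Fourier transform of $p$, split into contributions from the two endpoints. For $s\ne0$, put
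\[
g_s=(D-s)^{-1}p=-\sum_{j\ge0}s^{-j-1}p^{(j)},\qquad
\alpha(s)=e^{-s}g_s(1),\qquad \beta(s)=e^{s}g_s(-1).
\]
Because $(e^{-st}g_s(t))'=e^{-st}p(t)$,
\begin{equation}\label{eq:fourier}
\alpha(s)-\beta(s)=\int_{-1}^1e^{-st}p(t)\,dt .
\end{equation}
We first bound the two contributions separately. The monotone quantity in the following proof is Sonin's classical device, see \cite[Section~7.31]{Szego}.

\begin{lemma}\label{lem:ray}
For $s=\sigma+\ii R$ with $\sigma\ge0$, both $|\alpha(s)|^2$ and $|\beta(-s)|^2$ are at most $\kappa^{-2}e^{-\sqrt2\kappa\sigma}\|p\|^2$.
\end{lemma}

\begin{proof}
Let $P_k$ be the Legendre polynomial of degree $k<d$, so that $P_k(1)=1$ and $\|P_k\|^2=1/(k+\frac12)$. Put
\[
f_k(s)=e^{-s}\sum_{j=0}^kP_k^{(j)}(1)s^{-j}.
\]
Legendre's equation gives $2(j+1)P_k^{(j+1)}(1)=(k(k+1)-j(j+1))P_k^{(j)}(1)$. Comparing coefficients, we obtain
\[
f_k''=\big(1+k(k+1)/s^2\big)f_k .
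\]
For $\xi\ge R$, the function $f(\xi)=f_k(\ii\xi)$ therefore solves $f''=-\phi f$, where $\phi(\xi)=1-k(k+1)/\xi^2\ge\kappa^2$. The quantity $\phi|f|^2+|f'|^2$ has derivative $\phi'|f|^2\ge0$ and tends to $2$ as $\xi\to\infty$. Thus $|f_k(\ii R)|^2\le2/\kappa^2$.

Next, $U(\sigma)=|f_k(\sigma+\ii R)|^2$ tends to zero as $\sigma\to\infty$ and satisfies
\[
U''=2|f_k'|^2+2\re\big(1+k(k+1)/s^2\big)U\ge2\kappa^2U .
\]
The difference $U(\sigma)-U(0)e^{-\sqrt2\kappa\sigma}$ satisfies the same differential inequality and vanishes at $0$ and at infinity. It cannot have a positive maximum, so $U(\sigma)\le2\kappa^{-2}e^{-\sqrt2\kappa\sigma}$.

If $p=\sum_{k<d}p_kP_k$, then $\alpha(s)=-s^{-1}\sum_{k<d}p_kf_k(s)$. By the Cauchy--Schwarz inequality,
\[
|\alpha(s)|^2\le\frac{\|p\|^2}{R^2}\sum_{k<d}(k+\tfrac12)|f_k(s)|^2
\le\frac{d^2}{R^2}\,\kappa^{-2}e^{-\sqrt2\kappa\sigma}\|p\|^2 .
\]
Finally, $-\beta(-s)$ is the function $\alpha(s)$ associated with the polynomial $p(-t)$.
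\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $\psi_+$ and $\psi_-$ be the limits of $\psi$ on the imaginary axis from the right and from the left. They agree at $\ii\xi$ for $|\xi|\le R$. For $|\xi|>R$ they have modulus one, and $\psi_-=-\overline{\psi_+}$. Define
\[
G(\xi)=(\psi_+\alpha-\psi_-\beta)(\ii\xi).
\]
By \eqref{eq:fourier}, $G$ is bounded near zero. It is $O(1/|\xi|)$ at infinity, so $G\in L^2(\R)$. We claim that
\begin{equation}\label{eq:inversion}
\lim_{X\to\infty}\frac1{2\pi}\int_{-X}^XG(\xi)e^{\ii\xi t}\,d\xi=(\psi(D)p)(t),\qquad -1<t<1 .
\end{equation}
View the integral as a contour integral in $s=\ii\xi$. Its integrand is analytic near zero, so we may indent the contour to the right of zero and then separate the two terms. The first term is $e^{s(t-1)}\psi(s)g_s(1)$. We close its contour to the right, and it contributes zero by Jordan's lemma, since $\psi(s)g_s(1)=O(1/|s|)$. The second term is $-e^{s(t+1)}\psi(s)g_s(-1)$. We close its contour to the left, and it contributes its residue at zero. With $[s^j]$ denoting a Taylor coefficient, this residue is
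\[
\sum_{j\ge0}p^{(j)}(-1)\,[s^j]\big(\psi(s)e^{s(t+1)}\big)=\big(e^{(t+1)D}\psi(D)p\big)(-1)=(\psi(D)p)(t).
\]
This proves \eqref{eq:inversion}.

By Plancherel's theorem, \eqref{eq:fourier} and \eqref{eq:inversion},
\[
\|\psi(D)p\|^2\le\frac1{2\pi}\int_\R|G|^2\,d\xi,\qquad
\|p\|^2=\frac1{2\pi}\int_\R|(\alpha-\beta)(\ii\xi)|^2\,d\xi .
\]
For $|\xi|\le R$ we have $|G|\le|\alpha-\beta|$. For $|\xi|>R$, expanding the square gives
\[
|G|^2=|\alpha-\beta|^2+2\re\big((1+\psi_+^2)\alpha\overline\beta\big).
\]
Put $H(s)=(1+\psi(s)^2)\alpha(s)\beta(-s)$ for $\re s>0$, extended to the slits by continuity. Since $p$ is real, $\overline{\beta(\ii\xi)}=\beta(-\ii\xi)$ and $H(-\ii\xi)=\overline{H(\ii\xi)}$. Hence
\[
\|\psi(D)p\|^2-\|p\|^2\le\frac2\pi\left|\int_R^\infty H(\ii\xi)\,d\xi\right|
=\frac2\pi\left|\int_0^\infty H(\sigma+\ii R)\,d\sigma\right| .
\]
The equality follows from Cauchy's theorem, as $H(s)=O(|s|^{-2})$ in the quadrant between the two rays.

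On the horizontal ray, $|r(s)|^2=\sigma|\sigma+2\ii R|\le2\sigma|s|$, and $|R+r(s)|\ge|s|\ge R$ because $|\psi|\le1$. So \eqref{eq:psi} gives $|1+\psi^2|\le2\sqrt{2\sigma/R}$. With Lemma~\ref{lem:ray}, we conclude that
\[
\|\psi(D)p\|^2-\|p\|^2\le\frac{4\sqrt2\,\|p\|^2}{\pi\sqrt R\,\kappa^2}\int_0^\infty\sqrt\sigma\,e^{-\sqrt2\kappa\sigma}\,d\sigma
=\frac{2^{3/4}}{\sqrt\pi}R^{-1/2}\kappa^{-7/2}\|p\|^2 .
\]
Since $2^{3/4}<\sqrt\pi$, the theorem follows.
\end{proof}

Letting $R/d$ tend to one slowly shows that $2R\psi(D)$ has norm at most $(2+o(1))d$. No operator of the form $D+c_2D^2+c_3D^3+\cdots$ does asymptotically better. Such an operator maps $P_{d-1}$ to $(2d-3)P_{d-2}$ plus terms of lower degree, so its norm is at least $2d-3$.

\section{Performance Guarantee across the Models}\label{sec:guarantee}

The next theorem compares the two Gramians eigenvalue by eigenvalue. For $\epsilon>0$ it does not require controllability. This matters because a capable set need not control the given matrix $A$.

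\begin{theorem}\label{thm:main}
For all $L,T,\delta>0$ there are $c=c(L,T)>0$ and $E_0=E_0(L,T,\delta)\ge e^e$ with the following property. Let $\|A\|\le L$, let $S$ be a nonempty proper subset of $V$, and let $\epsilon\in[0,1]$. Suppose that $E\ge E_0$ and $\lambda_1(\Wl)+\epsilon\ge1/E$. Then, for $i=1,\dots,m$,
\begin{equation}\label{eq:eigen}
c\big(\lambda_i(\Wa)+\epsilon\big)\le\lambda_i(\Wl)+\epsilon\le\frac{(4+\delta)\ell(E)^2}{T^2}\big(\lambda_i(\Wa)+\epsilon\big).
\end{equation}
If also $|S|\le n/2$, then
\begin{equation}\label{eq:main}
c\,\Fl_\epsilon(S)\le\Fa_\epsilon(S)\le\frac{(4+\delta)\ell(E)^2}{T^2}\,\Fl_\epsilon(S).
\end{equation}
\end{theorem}

Both $E=\max\{E_0,1/\epsilon\}$ and $E=\max\{E_0,\Fl_\epsilon(S)\}$ are admissible when finite. Some restriction on $|S|$ is needed in \eqref{eq:main}, since the actuator metric is at least of order $n$ while the leader metric has only $m$ terms.

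The idea is that filtering $y_x$ in time amounts to multiplying $x$ by a function of $A^\top$. The filter $1-\psi^2$ changes the derivative of a polynomial substantially, but on the bounded matrix $A^\top$ it is close to the identity. It therefore hardly changes the eigenvalues of a Gramian. The following lemma makes this precise.

\begin{lemma}\label{lem:filter}
Let $d\ge1$ be an integer, let $R>d$ satisfy $R\ge2LT$, and let $w>0$. With $\rho$ as in \eqref{eq:rho}, put
\[
\tau=e^R\Big(\frac{LT}{R}\Big)^d,\qquad
M=\Big(\frac{4R\rho}{T}+2\rho^2b\Big)^2+\frac{w(4\rho^4+16R\rho^3)}{T},\qquad
\widetilde W=\begin{bmatrix}\Wl&0\\0&wI_{|S|}\end{bmatrix}.
\]
There is a real matrix $\Phi$ with $\|\Phi-I\|\le(LT/R)^2$ such that
\begin{equation}\label{eq:filter}
x^\top\Phi^\top\widetilde W\Phi x\le M\big(\|y_x\|+3\tau\sqrt T\,|x|\big)^2\qquad\text{for all }x\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
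Put $h=T/2$, $Q=\psi(hA^\top)$ and $\Phi=I-Q^2$. The functions $\psi$ and $\psi^2$ are bounded by one on the disc $|s|<R$, so their $j$th Taylor coefficients have modulus at most $R^{-j}$. Since $\psi(0)=0$, we get $\|Q\|\le\sum_{j\ge1}(hL/R)^j\le LT/R$.

Let $p$ be the Taylor polynomial of $y_x$ at $t=0$, taken to degree $d-1$. For $\chi\in\{\psi,\psi^2\}$ with Taylor coefficients $\chi_j$,
\[
y_{\chi(hA^\top)x}(t)-(\chi(hD)p)(t)=\sum_{j+k\ge d}\chi_jh^j\frac{t^k}{k!}\big((A^\top)^{j+k}x\big)_S .
\]
On $[0,T]$, the norm of this sum is at most
\[
|x|\sum_{j+k\ge d}\Big(\frac{LT}{R}\Big)^{j+k}2^{-j}\frac{R^k}{k!}\le2\tau|x| .
\]
In the same way, $|y_x(t)-p(t)|\le\tau|x|$. The affine map from $[0,T]$ onto $[-1,1]$ turns $hD$ into $D$. Put $\eta=\|y_x\|+3\tau\sqrt T|x|$. Applying Theorem~\ref{thm:markov} once or twice to each component of $p$ gives
\[
\|y_{Qx}\|\le\rho\eta,\qquad\|y_{Q^2x}\|\le\rho^2\eta .
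\]
By \eqref{eq:psi}, $A^\top\Phi=(4R/T)Q$. Since $y_{\Phi x}'=y_{A^\top\Phi x}$, it follows that
\[
\|y_{\Phi x}\|\le2\rho^2\eta,\qquad\|y_{\Phi x}'\|\le\frac{4R\rho}{T}\eta .
\]
The left side of \eqref{eq:filter} equals $\|z_{\Phi x}\|^2+w|(\Phi x)_S|^2$. Lemma~\ref{lem:outputs} bounds it by $M\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last statement of Lemma~\ref{lem:outputs} says that $(\Wa)_{NN}\preceq\Gamma^2\Wl$. By Cauchy interlacing, $\lambda_i(\Wa)\le\Gamma^2\lambda_i(\Wl)$ for $i\le m$. This gives the left inequalities in \eqref{eq:eigen} and \eqref{eq:main}, with $c=\min\{1,(Te^{LT})^{-2}\}$.

For the right inequalities, fix $\theta>0$ with $4(1+\theta)^5<4+\delta$. Apply Lemma~\ref{lem:filter} with
\[
d=\lceil(1+\theta)\ell(E)/2\rceil,\qquad R=(1+\theta)d,\qquad w=\sqrt R .
\]
All limits below are taken as $E\to\infty$, and their rates depend only on $L$, $T$ and $\theta$. Since $\kappa$ is fixed, $\rho\to1$. Moreover, $\ln\tau=-(1+o(1))d\ln d$. Hence
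\[
\|\Phi-I\|\to0,\qquad M=\big(4(1+\theta)^4+o(1)\big)\frac{\ell(E)^2}{T^2},\qquad\tau^2=E^{-1-\theta+o(1)} .
\]
The square in \eqref{eq:filter} is at most $(1+\theta)\|y_x\|^2+9(1+1/\theta)T\tau^2|x|^2$. Since $M\tau^2=o(1/E)$, we obtain
\[
\Phi^\top\widetilde W\Phi\preceq(1+\theta)M\,\Wa+o(1/E)\,I .
\]
By the Courant--Fischer theorem, $\lambda_i(\Phi^\top\widetilde W\Phi)\ge\|\Phi^{-1}\|^{-2}\lambda_i(\widetilde W)$. Therefore
\[
(1-o(1))\lambda_i(\widetilde W)\le(1+\theta)M\lambda_i(\Wa)+o(1/E),\qquad i=1,\dots,n .
\]
For large $E$ we have $M\ge1$ and $w\ge\|\Wl\|$. Then $\lambda_i(\widetilde W)$ equals $\lambda_i(\Wl)$ for $i\le m$ and equals $w$ for $i>m$. In particular, $\lambda_i(\widetilde W)+\epsilon\ge1/E$ for all $i$. Adding $\epsilon$ to both sides and absorbing the term $o(1/E)$ gives
\[
\lambda_i(\widetilde W)+\epsilon\le M'\big(\lambda_i(\Wa)+\epsilon\big),\qquad M'=\big(4(1+\theta)^5+o(1)\big)\frac{\ell(E)^2}{T^2}.
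\]
This proves \eqref{eq:eigen}. Taking reciprocals and summing over $i\le n$ yields
\[
\Fa_\epsilon(S)\le M'\big(\Fl_\epsilon(S)+|S|/w\big).
\]
If $|S|\le n/2$, then $|S|\le m\le(\|\Wl\|+1)\Fl_\epsilon(S)$. As $w\to\infty$, \eqref{eq:main} follows.
\end{proof}

Applying \eqref{eq:main} to a given set and to an optimal set transfers any multiplicative guarantee between the problems in \eqref{eq:problems}.

\begin{corollary}\label{cor:transfer}
Let $\|A\|\le L$ and $1\le K\le n/2$, and let $\epsilon>0$ be sufficiently small in terms of $L$ and $T$. If $S\in\mathcal C_K$ is within a factor $a$ of the optimum for one problem in \eqref{eq:problems}, then it is within a factor $Ca\,\ell(1/\epsilon)^2$ of the optimum for the other.
\end{corollary}

\section{Tight Examples}\label{sec:examples}

\subsection{Example on an Undirected Path}

Consider the undirected path $v_1,\dots,v_n$ with no self-loops and with all edge weights equal to $\omega=L/2$. Its matrix has norm less than $L$. For $L=2$ it is the unweighted path.

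\begin{theorem}\label{thm:path}
Fix $L,T,\delta>0$. For every sufficiently small $\epsilon>0$, one of these paths satisfies
\[
\Fa_\epsilon(\{v_1\})\ge\frac{(4-\delta)\ell(1/\epsilon)^2}{T^2}\,\Fl_\epsilon(\{v_1\}).
\]
Consequently, with the supremum taken over all $n$, all $\|A\|\le L$ and all $S$ with $1\le|S|\le n/2$,
\[
\sup\frac{\Fa_\epsilon(S)}{\Fl_\epsilon(S)}=\frac{4+o(1)}{T^2}\,\ell(1/\epsilon)^2\qquad\text{as }\epsilon\to0 .
\]
\end{theorem}

The followers of $v_1$ form a path with one node fewer, so the ratios for successive lengths telescope. It is then enough to bound the energy from below up to a factor $e^{o(n)}$. Bounding the smallest eigenvalue of a Gramian by a low-rank approximation is an idea used in \cite{PZB,Olshevsky}. We need a version with the exact exponential rate.

\begin{lemma}\label{lem:rank}
If $A$ is symmetric, $\|A\|\le L$ and $|S|=1$, then
\[
\ln\Fa_0(S)\ge2n\ln\frac{8n}{eLT}-C\sqrt n .
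\]
\end{lemma}

\begin{proof}
Here $m=n-1$. Put $a=LT/2$. For $\xi\in[-1,1]$, let $\varphi(\xi)$ be the square-summable sequence $(a^{j/2}\xi^j/\sqrt{j!})_{j\ge0}$, so that $\langle\varphi(\xi),\varphi(\xi')\rangle=e^{a\xi\xi'}$. Then
\[
|\varphi^{(m)}(\xi)|^2\le a^mm!\sum_{j\ge0}\binom{m+j}{j}\frac{a^j}{j!}\le a^mm!\,e^{C\sqrt m}.
\]
The last step uses $\binom{m+j}{j}\le(1+u)^{m+j}u^{-j}$ with $u=m^{-1/2}$.

Let $\Pi$ be the orthogonal projection onto the span of the values of $\varphi$ at the $m$ zeros of the Chebyshev polynomial of degree $m$. The Lagrange interpolant of $\varphi$ at these points takes its values in that span. The interpolation remainder formula, applied to the inner product of $\varphi$ with each unit vector, gives
\[
\Delta:=\max_{|\xi|\le1}|(I-\Pi)\varphi(\xi)|^2\le\Big(\frac{2^{1-m}}{m!}\Big)^2a^mm!\,e^{C\sqrt m}=4\,\frac{(a/4)^m}{m!}e^{C\sqrt m}.
\]

Write the eigenvalues of $A$ as $L\xi_1,\dots,L\xi_n$, and put $t=T(1+\xi)/2$. Expanding in an orthonormal eigenbasis, we have
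\[
y_x(t)=\sum_{j=1}^no_j(x)e^{a\xi_j}\langle\varphi(\xi_j),\varphi(\xi)\rangle,
\]
where the $o_j$ are linear functionals with $\sum_j|o_j(x)|\le|x|$. Since $\Pi$ has rank less than $n$, some unit vector $x$ satisfies $\sum_jo_j(x)e^{a\xi_j}\Pi\varphi(\xi_j)=0$. For this $x$, we may insert $I-\Pi$ in both arguments of the inner products, so $|y_x(t)|\le e^a\Delta$ on $[0,T]$. Thus $\lambda_1(\Wa)\le Te^{2a}\Delta^2$, and the lemma follows from $m!\ge(m/e)^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $X_n=\Fa_0(\{v_1\})$ and $Y_n=\Fl_0(\{v_1\})$ for the path with $n\ge2$ nodes, and put $X_1=1/T$. These numbers are finite, since the vectors $e_1,Ae_1,\dots,A^{n-1}e_1$ form a triangular matrix with nonzero diagonal. The leader system is the actuator system of the path with $n-1$ nodes, with its input multiplied by $\omega$. Hence
\[
Y_n=X_{n-1}/\omega^2 .
\]
By Lemma~\ref{lem:rank}, $Y_n\to\infty$. Theorem~\ref{thm:main} with $\epsilon=0$ and $E=Y_n$ gives
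\begin{equation}\label{eq:step}
X_n\le(4+o(1))T^{-2}\ell(Y_n)^2Y_n .
\end{equation}
For large $n$ this implies $\ln Y_{n+1}\le\ln Y_n+2\ln\ln Y_n$, and so $\ell(Y_{n+1})\le\ell(Y_n)+2$. Therefore
\begin{equation}\label{eq:growth}
\ell(Y_n)\le2n+O(1).
\end{equation}

Put $q_n=T^2X_n/(16n^2Y_n)$. By \eqref{eq:step} and \eqref{eq:growth}, $\limsup q_n\le1$. On the other hand, telescoping, Stirling's formula and Lemma~\ref{lem:rank} give
\[
\sum_{k=2}^n\ln q_k=\ln\frac{X_n}{X_1}-2\sum_{k=2}^n\ln\frac{8k}{LT}\ge-C\sqrt n .
\]
Fix $\theta\in(0,1)$. For every large $n$, some $k\in[(1-\theta)n,n]$ must have $q_k\ge1-\theta$. Otherwise the sum would be at most $\theta n\ln(1-\theta)+o(n)$.

Choose such a $k$ for $n=\lfloor(1-\theta)\ell(1/\epsilon)/2\rfloor$, and let $\epsilon\to0$. By \eqref{eq:growth}, $\ell(X_k)\le(1-\theta+o(1))\ell(1/\epsilon)$. Since $\ell(a/\epsilon)\sim\ell(1/\epsilon)$ for every fixed $a>0$, we obtain
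\begin{equation}\label{eq:choice}
k\to\infty,\qquad\epsilon X_k\to0,\qquad
\frac{X_k}{Y_k}\ge\big(4(1-\theta)^5-o(1)\big)\frac{\ell(1/\epsilon)^2}{T^2}.
\end{equation}
By \eqref{eq:reg}, the path with $k$ nodes has $\Fa_\epsilon(\{v_1\})\ge(1-o(1))X_k$ and $\Fl_\epsilon(\{v_1\})\le Y_k$. Taking $\theta$ small proves the first claim. The second follows from Theorem~\ref{thm:main} with $E=1/\epsilon$.
\end{proof}

\subsection{Example with Three Selected Nodes}

Theorem~\ref{thm:path} concerns one fixed set. We now show that the gap survives optimization, so Corollary~\ref{cor:transfer} has the right order in both directions.

\begin{theorem}\label{thm:placement}
Fix $L,T>0$ and let $K=3$. For every sufficiently small $\epsilon>0$, there is an undirected weighted path with $\|A\|\le L$ and $n\ge6$ on which every minimizer $S$ of $\Fl_\epsilon$ over $\mathcal C_3$ satisfies
\[
\Fa_\epsilon(S)\ge c\,\ell(1/\epsilon)^2\min_{S'\in\mathcal C_3}\Fa_\epsilon(S').
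\]
There is another such path on which the same holds with the two metrics interchanged.
\end{theorem}

The network consists of a long path, whose two energies differ greatly, and a weak edge, whose two energies are comparable. Each part needs one selected node, and the models disagree about where to put the third. We use the standard fact that bounded feedback changes energy by a bounded factor.

\begin{lemma}\label{lem:feedback}
Let $\|A\|,\|A'\|\le L$, and let $J$ be diagonal with diagonal entries in $[1,2]$. Suppose that $A'$ and $JAJ^{-1}$ agree in all rows outside $S$. Then the value of $\Fa_0(S)$ for $A'$ is at most $C$ times its value for $A$.
\end{lemma}

\begin{proof}
The metric $\Fa_0$ is the sum of the least energies needed to reach the coordinate vectors $e_i$. Suppose that $u$ steers the system with matrix $A$ from $0$ to $e_i$ along the trajectory $x$. Then $\|x\|\le\Gamma\|u\|$. The input $u'=(JA-A'J)x+JB(S)u$ is supported on $S$, and it steers the system with matrix $A'$ along $Jx$ to $J_{ii}e_i$. We have $J_{ii}\ge1$ and $\|u'\|\le(4L\Gamma+2)\|u\|$.
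\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:placement}]
Take $k$ from \eqref{eq:choice} with $\theta=1/2$, and write $X=X_k$ and $Y=Y_k$. For small $\epsilon$ we have $1\le Y\le X\le1/\epsilon$ and $X/Y\ge c\,\ell(1/\epsilon)^2$.

\emph{The long part.} In the path with $k$ nodes, change the weight of the edge $v_1v_2$ to $\sqrt2\,\omega$. Put $\vartheta_i=(2i-1)\pi/(2k)$ for $i=1,\dots,k$. Direct substitution shows that the new matrix has the distinct eigenvalues $L\cos\vartheta_i$, with unit eigenvectors $U_i$ given by
\[
U_i(1)=\sqrt{1/k},\qquad U_i(j)=\sqrt{2/k}\,\cos((j-1)\vartheta_i)\quad(2\le j\le k).
\]
Let $\Sigma\succ0$ be the Gram matrix of the functions $e^{tL\cos\vartheta_i}$ in $L^2(0,T)$. In the eigenbasis, $\Wa(\{v_j\})$ has entries $U_i(j)\Sigma_{ii'}U_{i'}(j)$. Since $U_i(j)^2\le2U_i(1)^2$, every node $v_j$ of the modified path satisfies
\begin{equation}\label{eq:anynode}
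\Fa_0(\{v_j\})=\sum_{i=1}^k\frac{(\Sigma^{-1})_{ii}}{U_i(j)^2}\ge\frac12\Fa_0(\{v_1\})\ge cX .
\end{equation}
A zero denominator means infinite energy. The last inequality is Lemma~\ref{lem:feedback} with $J=\operatorname{diag}(\sqrt2,1,\dots,1)$ and with $A'$ the uniform path.

\emph{The weak edge.} Let $Z\in[Y,X]$ be a parameter. Add a separate edge $v_{k+1}v_{k+2}$ of weight $\zeta=(ZT)^{-1/2}$. For small $\epsilon$, the resulting matrix has norm strictly less than $L$. Both metrics are sums over the two components.

Call a set of three nodes \emph{type I} if it contains both $v_{k+1}$ and $v_{k+2}$, and \emph{type II} otherwise. A set of type I has exactly one node in the long part, so $\Fa_\epsilon\ge cX$ by \eqref{eq:anynode} and \eqref{eq:reg}. For a set of type II, the leader Gramian of the weak edge is either the scalar $1/Z$ or a zero matrix. Hence $\Fl_\epsilon\ge Z/2$.

The type I set $S_{\mathrm I}=\{v_1,v_{k+1},v_{k+2}\}$ controls the network, and
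\[
\Fl_0(S_{\mathrm I})=X_{k-1}/(2\omega^2)=Y/2 .
\]
For the type II set $S_{\mathrm{II}}=\{v_1,v_2,v_{k+1}\}$, set rows $1$ and $k+1$ and the entry $(2,1)$ of the matrix to zero. Only selected rows have changed. The new system splits into an integrator, the uniform path with $k-1$ nodes, and a double integrator with gain $\zeta$. Their actuator energies are $1/T$, $\omega^2Y$ and $4/T+12Z/T^2$. Lemma~\ref{lem:feedback} with $J=I$ gives $\Fa_0(S_{\mathrm{II}})\le CZ$.

\emph{Joining the parts.} Connect $v_k$ to $v_{k+1}$ by an edge of sufficiently small positive weight. The network is now a path, and its norm is still less than $L$. Controllability is an open condition, so $S_{\mathrm I}$ and $S_{\mathrm{II}}$ belong to $\mathcal C_3$. Since $\epsilon>0$, continuity ensures that each of the finitely many values of the two metrics changes by a factor of at most two. Thus there are constants $0<c_1\le1\le C_1$, depending only on $L$ and $T$, such that
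\begin{align*}
\Fa_\epsilon(S)&\ge c_1X\quad\text{for all $S$ of type I}, & \Fl_\epsilon(S_{\mathrm I})&\le Y,\\
\Fl_\epsilon(S)&\ge Z/4\quad\text{for all $S$ of type II}, & \Fa_\epsilon(S_{\mathrm{II}})&\le C_1Z .
\end{align*}

First take $Z=5Y$. Every optimal leader set is then of type I, and its actuator energy exceeds the optimum by a factor of at least $c_1X/(5C_1Y)$. Next take $Z=c_1X/(2C_1)$. Every optimal actuator set is then of type II, and its leader energy exceeds the optimum by a factor of at least $c_1X/(8C_1Y)$. For small $\epsilon$, both choices of $Z$ lie in $[Y,X]$. The bound $X/Y\ge c\,\ell(1/\epsilon)^2$ completes the proof.
\end{proof}

\section{Conclusions}

We determined how far the equivalence between actuator placement and leader selection extends from feasibility to energy. Over a fixed horizon, for matrices of bounded norm and sets of at most half of the nodes, the worst ratio of the two energies is $(4+o(1))\ell(1/\epsilon)^2/T^2$, and undirected paths are asymptotically extremal. Optimizing in the wrong model costs a factor of at most the same order, and this order is reached with three selected nodes. The exact constant in this last loss remains open.

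\section{Appendix}

\subsection{Individual target states}

Theorem~\ref{thm:main} compares eigenvalues. The corresponding statement for each target state separately is false, which explains the need for the matrix $\Phi$ in Lemma~\ref{lem:filter}.

Consider the directed path $\dot x_1=u$, $\dot x_{j+1}=Lx_j$, with $S=\{v_1\}$ and $\epsilon=0$. Here $y_x$ ranges over all polynomials of degree less than $n$, and $z_x=y_x'$ by \eqref{eq:volterra}. The norm of differentiation on these polynomials is of order $n^2$ \cite{HST}, so some $x\ne0$ has $\|y_x'\|\ge cn^2\|y_x\|$. Take the target $x^*$ with $x^*_S=0$ and $x^*_N=\Wl x_N$. The least leader energy needed to reach $x^*_N$ is $\|y_x'\|^2$. By the Cauchy--Schwarz inequality, the least actuator energy needed to reach $x^*$ is at least
\[
\frac{(x^\top x^*)^2}{x^\top\Wa x}=\frac{\|y_x'\|^4}{\|y_x\|^2}\ge cn^4\|y_x'\|^2 .
\]
The followers again form a path with one node fewer. Also $\Fl_0(S)\to\infty$, because the last diagonal entry of $\Wl$ tends to zero. The argument for \eqref{eq:growth} therefore gives $\ell(\Fl_0(S))\le2n+O(1)$. So the ratio for a single target can be as large as $c\,\ell(\Fl_0(S))^4$, although the ratio of the metrics is $O(\ell(\Fl_0(S))^2)$.

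\subsection{Long horizons}

Lemma~\ref{lem:filter} is explicit in $T$. It shows that the gap becomes bounded for dissipative networks once the horizon is logarithmic in $1/\epsilon$.

\begin{corollary}
Suppose that $\|A\|\le L$ and $A+A^\top\preceq-2\nu I$ with $\nu>0$. Let $1\le|S|\le n/2$, $\epsilon\in(0,1]$ and $T\ge\max\{1,\ln(1/\epsilon)\}$. Then $\Fa_\epsilon(S)/\Fl_\epsilon(S)$ lies between two positive constants that depend only on $L$ and $\nu$.
\end{corollary}

\begin{proof}
Here $\Gamma\le1/\nu$ and $\|\Wl\|\le L^2/(2\nu)$. The lower bound follows from interlacing, as in Theorem~\ref{thm:main}. For the upper bound, use Lemma~\ref{lem:filter} with $d=\lceil T\max\{2,e^3L\}\rceil$, $R=2d$ and $w=1$. Then $M$ is bounded in terms of $L$ and $\nu$, and $\|\Phi-I\|\le1/4$. Also $\tau\le e^{-d}\le e^{-2T}$, so $9T\tau^2\le e^{-T}\le\epsilon$. It follows that
\[
\Phi^\top(\widetilde W+\epsilon I)\Phi\preceq(2M+2)(\Wa+\epsilon I).
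\]
Inverting and taking traces gives $\Fa_\epsilon(S)\le(4M+4)(\Fl_\epsilon(S)+|S|)$. Finally, $|S|\le(\|\Wl\|+1)\Fl_\epsilon(S)$.
\end{proof}

\end{document}
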